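# Evading Saddle Points in All Coordinate Systems at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton's method is unaffected by a linear change of variables, but the modifications that make it evade saddle points are not. After a change of variables with condition number $\kappa$, their complexity bounds grow polynomially in $\kappa$. This paper reduces that dependence to a polylogarithmic one. We present a deterministic second-order method that learns its trust region from its failed steps. It returns one point that is $(\varepsilon,\gamma)$-second-order stationary simultaneously in every suitably normalized norm in which the Hessian is $L$-Lipschitz. The number of oracle calls is that of cubic regularization with the norm known, $\Delta(L^{1/2}\varepsilon^{-3/2}+L^2\gamma^{-3})$, up to a factor and an additive term that are polynomial in the dimension $n$ and in $\log\kappa$. Critical points may be degenerate. When they are nondegenerate, a second, randomized method finds a local minimum with arithmetic cost that is also polynomial in $n$ and $\log\kappa$. Finally, every algorithm needs $\Omega(n\log\kappa)$ calls to match the first guarantee.

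## 1. Introduction

Newton's method is the standard remedy for ill conditioning because it produces the same iterates in every linear coordinate system. In convex optimization this invariance extends to global complexity bounds [1]. In nonconvex optimization the plain method is attracted by saddle points and has to be modified. The usual modifications, such as trust regions, cubic terms and absolute values of eigenvalues, refer to a norm chosen in advance. The invariance is then lost.

Paternain, Mokhtari and Ribeiro [2] recovered part of it. Their nonconvex Newton (NCN) method leaves a neighborhood of a nondegenerate saddle at an exponential rate whose base does not depend on the conditioning. The size of that neighborhood does depend on the conditioning, and so does the cost of reaching the next critical point. We ask whether the whole search for a local minimum can be made insensitive to the coordinates.

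To make this precise, suppose that
$$f(x)=\tilde f(Ax),\tag{1}$$
where $\tilde f$ has an $L$-Lipschitz Hessian and $A$ is an unknown matrix with singular values in $[1,\kappa]$. We can query $f$, and we want $x$ such that $Ax$ is an approximate second-order stationary point of $\tilde f$. If $A$ were known, cubic regularization [3] would need $O(\Delta(L^{1/2}\varepsilon^{-3/2}+L^2\gamma^{-3}))$ calls, where $\Delta$ is the initial optimality gap. Without $A$, the two terms of this bound are multiplied by $\kappa^{3/2}$ and $\kappa^6$. We show the following.

**(i)** A deterministic second-order method solves the problem with the same exponents of $\varepsilon$ and $\gamma$, with $\kappa$ entering only through $\log\kappa$. Its output is stationary for all representations (1) at once, and in non-Euclidean norms as well. No nondegeneracy is assumed; see Theorem 2.3.

Result (i) counts oracle calls. Its subproblems are nonconvex polynomial programs, and we do not claim that they can be solved in polynomial time. For nondegenerate critical points, the setting of [2], we remove this limitation.

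**(ii)** A randomized method with $O(n^3)$ operations per iteration finds a local minimum in a number of iterations that is polynomial in $n$, $\log\kappa$ and the constants of $\tilde f$, plus $O(\log\log(1/\varepsilon))$; see Theorem 2.4.

The remaining dependence on $n$ and $\kappa$ in (i) cannot be eliminated.

**(iii)** Every algorithm with the guarantee in (i) needs $\Omega(n\log\kappa)$ calls, even with randomization and derivatives of all orders; see Theorem 2.5.

### 1.1. Related work

Second-order stationary points can be found by perturbed gradient descent [4, 5], by cubic regularization [3], and by regularized versions [6] of the saddle-free Newton step [7]. The exponent $3/2$ is optimal among dimension-free bounds for Lipschitz Hessians [8]. Recent work makes cubic regularization parameter-free [9] and improves the exponent when the third derivative is Lipschitz [10]. All these bounds use Lipschitz constants in a fixed norm, so they are polynomial in $\kappa$ for problem (1). General norms are treated in [11], where the norm is an input. Affine-covariant descent directions are studied in [12].

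A second line of work learns the metric. Multidimensional backtracking [13] and hypergradient descent [14] compete with the best preconditioner on convex functions, and [13] names the nonconvex case as a difficulty for that approach. Variable metric random search has been analyzed on convex problems in [15, 16]. We know of no earlier bound for evading saddles in problem (1) that is polynomial in $n$ and $\log\kappa$.

Several of our tools are classical. Lemma 3.3 is an algorithmic form of Bernstein's principle that separate smoothness implies joint smoothness up to a logarithm [17]. It is proved by the dyadic telescoping used for Marchaud's inequality [18]. Proposition 3.5 uses a determinant potential from optimal design and sequential learning [19, 20], together with tensor powers as in [21]. Algorithm 2 combines the rank-one covariance update of [22], a range of search radii as in [23], and a mixing step as in [24]. Its potential is a variant of the trace and determinant function of [25].

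## 2. Newton's Method with a Learned Norm

We minimize $f:\mathbb R^n\to\mathbb R$, $n\ge2$, starting from a point $x_0$ with $f(x_0)-\inf f\le\Delta$. An oracle call at $x$ returns $f(x)$, $\nabla f(x)$ and $\nabla^2f(x)$. We write $|\cdot|$ for the Euclidean norm and the operator norms it induces. A general norm is written $\|\cdot\|$ and its dual $\|\cdot\|_*$.

**Definition 2.1 (Admissible norm).** Fix $L>0$. A norm is *admissible* if, for all $x,y,v$,
$$\|v\|\ge|v|,\qquad \big|v^\top(\nabla^2f(x)-\nabla^2f(y))v\big|\le L\|x-y\|\,\|v\|^2 .$$
A point $x$ is *$(\varepsilon,\gamma)$-stationary* in this norm if $\|\nabla f(x)\|_*\le\varepsilon$ and $v^\top\nabla^2f(x)v\ge-\gamma\|v\|^2$ for all $v$.

In problem (1) the norm $\|v\|=|Av|$ is admissible. Stationarity in it means $|\nabla\tilde f(Ax)|\le\varepsilon$ and $\nabla^2\tilde f(Ax)\succeq-\gamma I$.

A vector $v$ in an admissible unit ball satisfies $|\nabla^3f(z)[v,v,v]|\le L$ at every point $z$. Each third derivative that we observe therefore constrains all admissible norms. We estimate it with $n+1$ calls through the trilinear form
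$$T_z[a,b,c]=\frac1h\sum_{i=1}^na_i\,b^\top\big(\nabla^2f(z+he_i)-\nabla^2f(z)\big)c,$$
where $h$ is specified in (5) below.

**Definition 2.2 (Learned region).** For a finite set $Z\subset\mathbb R^n$, let
$$\mathcal K=\{v:\ |v|\le1,\ |T_z[v,v,v]|\le2L\ \text{ for all }z\in Z\},\qquad \mathcal C=\operatorname{conv}\mathcal K .$$

Both sets are compact and symmetric. The method takes trust region steps in $r\mathcal C$. Let $m(d)=\nabla f(x)^\top d+\frac12d^\top\nabla^2f(x)d$ be the model at the current point $x$. A trial point $y=x+rs$ is checked against three Taylor bounds with a constant $\bar L$:
$$|f(y)-f(x)-m(rs)|\le\bar Lr^3/6,\tag{2}$$
$$\big|(\nabla f(y)-\nabla f(x)-r\nabla^2f(x)s)^\top v\big|\le\bar Lr^2/2\quad\text{for all }v\in\mathcal K,\tag{3}$$
$$\big|v^\top(\nabla^2f(y)-\nabla^2f(x))v\big|\le\bar Lr\quad\text{for all }v\in\mathcal K.\tag{4}$$
When a test fails, the radius stays fixed and the shape of the region changes.

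> **Algorithm 1. Newton's method with a learned norm**
>
> 1. Set $x=x_0$ and $Z=\emptyset$.
> 2. Compute $s\in\arg\min_{s\in\mathcal C}m(rs)$ and query $y=x+rs$.
> 3. If one of (2)–(4) fails, add to $Z$ the point constructed in Proposition 3.4 and go to Step 2.
> 4. If $m(rs)\le-\bar Lr^3$, set $x=y$ and go to Step 2.
> 5. Return $y$.

### 2.1. Convergence to local minima

We need one crude bound in the given coordinates. It enters only through its logarithm.

**Assumption 1.** The function $f$ is three times continuously differentiable. For a known $B\ge L$ we have $|\nabla^2f|\le B$ and $|\nabla^3f|\le B$ on $\mathbb R^n$, and $\nabla^3f$ is $B$-Lipschitz.

Given an integer $q\ge1$ and tolerances $\varepsilon>0$ and $0<\gamma\le B$, the parameters of Algorithm 1 are
$$\begin{gathered}R=\lceil\log_2(nB/L)\rceil,\qquad h=2^{-R},\qquad N=\binom{n+3q-1}{3q},\qquad \Lambda=(9N)^{1/(2q)},\\ \bar L=14R\Lambda L,\qquad r=\min\Big\{\sqrt{\varepsilon/(3\bar L)},\ \gamma/(3\bar L)\Big\}.\end{gathered}\tag{5}$$

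**Theorem 2.3.** Let Assumption 1 hold. Algorithm 1 returns a point $y$ that is $(\varepsilon,\gamma)$-stationary in every admissible norm and satisfies $f(y)\le f(x_0)+\varepsilon^{3/2}L^{-1/2}$. The number of oracle calls is at most
$$\frac{7\bar L^{1/2}\Delta}{\varepsilon^{3/2}}+\frac{33\bar L^2\Delta}{\gamma^3}+O\big(qNR(n+R)\big).$$
In particular, for $q=1$ it is
$$O\Big(n^{3/4}R^{1/2}\,\frac{L^{1/2}\Delta}{\varepsilon^{3/2}}+n^3R^2\,\frac{L^2\Delta}{\gamma^3}+n^3R(n+R)\Big).$$

*Proof.* See Section 3.

If $\tilde f$ in (1) satisfies Assumption 1 with a constant $\tilde B$, we may take $B=\kappa^4\tilde B$. Then $R\le4\log_2\kappa+\log_2(n\tilde B/L)+1$, which does not depend on the tolerances. The parameter $q$ trades the leading factor against the additive term. For $q=n$ we have $N\le16^n$ and $\bar L\le98RL$. The leading terms are then those of cubic regularization with the norm known, up to powers of $R$, while the additive term is exponential in $n$.

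The input $L$ is only a normalization. Suppose a norm with $\|v\|\ge|v|$ has Hessian Lipschitz constant $L'\ge L$. Its multiple by $(L'/L)^{1/3}$ is admissible. Hence $y$ is $(\varepsilon',\gamma')$-stationary in the original norm, where $L'^{1/2}\varepsilon'^{-3/2}=L^{1/2}\varepsilon^{-3/2}$ and $L'^2\gamma'^{-3}=L^2\gamma^{-3}$.

We turn to arithmetic cost. The next two assumptions replace Assumption 1. They are quantitative versions of those in [2], with a bounded sublevel set, imposed in the unknown coordinates. Write $P=A^\top A$, $\|v\|=|Av|$ and $\mathcal S=\{x:f(x)\le f(x_0)+\Delta\}$.

**Assumption 2.** The function $f$ is twice continuously differentiable, $I\preceq P\preceq\kappa^2I$, and $\|\cdot\|$ is admissible. The set $\mathcal S$ has diameter at most $D$ in this norm. On $\mathcal S$ we have $\|\nabla f\|_*\le G$ and $\nabla^2f\preceq MP$.

**Assumption 3.** If $x\in\mathcal S$ and $\|\nabla f(x)\|_*\le\delta$, then all eigenvalues of $P^{-1}\nabla^2f(x)$ have absolute value at least $\xi$.

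All these constants except $\kappa$ are constants of $\tilde f$. Evaluating at a global minimizer shows $\xi\le M$. By compactness, Assumption 3 holds for some $\delta,\xi>0$ whenever the critical points are nondegenerate. Set
$$\varepsilon_0=\frac\xi M\min\Big\{\delta,\frac{\xi^2}{12000\,Ln^{3/2}J}\Big\},\qquad \tau=\min\Big\{\Delta,\frac{\xi\varepsilon_0^2}{12nM^2}\Big\},\qquad \eta=\frac1{120n^2J},$$
where $J\ge1$ is large enough that
$$\frac{\kappa G\sqrt n}{\tau}e^{-J/2}+2De^{-J}\le\frac1{20},\qquad \frac{3\Delta}\tau e^{-J/4}\le\frac1{80nJ},\qquad \frac{5\kappa^2n^2M}{\xi}e^{-J}\le\frac{\eta}{80nJ}.\tag{6}$$
Since $1/\tau$ and $1/\eta$ grow polynomially in $J$, we can take $J$ logarithmic in $\kappa$, $n$, the other constants and their reciprocals. Finally, define
$$\phi(b)=0\ \ (b\le-1),\qquad \phi(b)=(1+b)^2/4\ \ (|b|\le1),\qquad \phi(b)=b\ \ (b\ge1).$$

> **Algorithm 2. Randomized method for nondegenerate problems**
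>
> 1. Set $x=x_0$ and $S=I$.
> 2. Draw $y\sim\mathcal N(0,S^{-1})$ and, independently, $\log t$ uniformly from $[-J,J]$. Query $z=x+ty$.
> 3. If $z\in\mathcal S$, $\nabla^2f(z)\succ0$ and $\nabla f(z)^\top\nabla^2f(z)^{-1}\nabla f(z)\le\varepsilon_0^2/\xi$, stop sampling and run the plain Newton method from $z$.
> 4. Put $b=(f(x)-f(z))/\tau$, $w=\min\{\phi(b),1\}$ and $\tilde S=(S^{-1}+\eta w\,yy^\top)^{-1}$.
> 5. Set $S=\tilde S/\operatorname{tr}\tilde S+e^{-J}I$. If $b\ge1$, set $x=z$. Go to Step 2.

**Theorem 2.4.** Let Assumptions 2 and 3 hold. The expected number of samples drawn by Algorithm 2 is
$$O\Big(\Big(n^3J^3+\frac{nJM}\xi\Big)\frac\Delta\tau\Big).$$
The Newton steps that follow converge to a local minimum, and after $j$ of them $\|\nabla f\|_*\le(\xi^2/2L)\,4^{-2^j}$. Each iteration uses one oracle call and $O(n^3)$ operations.

*Proof.* See Section 3.

Restarting after twice the bound on the expected number of samples gives success probability $1-p$ at the cost of a factor $O(\log(1/p))$. The last result is a lower bound for the task of Theorem 2.3.

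**Theorem 2.5.** Let $n\ge2$ and $\kappa\ge(25n)^{10}$. There is a finite family of smooth functions of the form (1) with the following properties. Each has $f(0)-\inf f=2$, and the derivatives of $\tilde f$ of orders two to four are bounded by an absolute constant. Suppose a randomized algorithm receives derivatives of all orders and, on each member, returns with probability at least $1/2$ a point $x$ with $f(x)\le f(0)+1$ and $|\nabla\tilde f(Ax)|\le1$. Then its worst-case number of calls exceeds $\frac{n-1}8\log_2\lfloor\kappa^{1/5}\rfloor$.

*Proof.* See Appendix C.

### 2.2. An Illustrative Example

The Hessian at a saddle does not reveal the right coordinates. Take $\tilde f(y)=\sin y_1\sin y_2$ and $A=\operatorname{diag}(a,\kappa/a)$ with $1\le a\le\kappa$. For every $a$ the origin is a saddle of $f$ with the same Hessian, whose eigenvalues are $\pm\kappa$. Its absolute value is $\kappa I$, so the saddle looks perfectly conditioned.

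Let $a=1$. Along the negative eigenvector we have $f(t,-t)=-\sin t\,\sin\kappa t$. This falls by at most $\pi/\kappa$ before it returns to zero. In contrast, the step $\frac\pi2(1,-1/\kappa)$ reaches the global minimum $-1$.

The missing information is in third derivatives at other points. At $z=(\pi/2,0)$ we have $\nabla^3f(z)[v,v,v]=-\kappa^3v_2^3-3\kappa v_1^2v_2$. Bounding this one form by a constant forces $|v_2|=O(1/\kappa)$, which is the correct shape.

## 3. Convergence Analysis

We begin with Algorithm 1, and Assumption 1 is in force through the proof of Theorem 2.3. The first lemma shows that the learned region is never too small.

**Lemma 3.1.** For all $z,a,b,c$ we have $|T_z[a,b,c]-\nabla^3f(z)[a,b,c]|\le\frac L2|a||b||c|$. Consequently, $\mathcal K$ contains the unit ball of every admissible norm.

*Proof.* The $i$th difference quotient in $T_z$ is within $Bh/2$ of $\nabla^3f(z)[e_i]$. Since $\sum_i|a_i|\le\sqrt n|a|$ and $nBh\le L$, the first claim follows. If $\|v\|\le1$ in an admissible norm, then $|v|\le1$ and $|T_z[v,v,v]|\le L+L/2$. ∎

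We must show that a failed test lets us cut deeply into $\mathcal K$. The first tool turns a large divided difference into a large derivative. We write $\psi[t_0,\dots,t_j]$ for a divided difference, with repeated knots allowed.

**Lemma 3.2.** Let $|s|,|v|\le1$ and $j\in\{1,2,3\}$. Let $\psi(t)$ be $v^\top\nabla^2f(x+ts)v$ if $j=1$, $\nabla f(x+ts)^\top v$ if $j=2$, and $f(x+ts)$ if $j=3$. Suppose $j!\,|\psi[t_0,\dots,t_j]|\ge\alpha$ for given knots $t_0\le\dots\le t_j$ with $0<t_j-t_0\le2^{R+1}$. Then $O(R)$ oracle calls find a $t$ with $|\psi^{(j)}(t)|\ge\alpha-L$.

*Proof.* See Appendix A.

Applied to a failed test, this lemma gives a point where a *mixed* derivative $\nabla^3f[v_1,v_2,v_3]$ is large for some $v_1,v_2,v_3\in\mathcal K$. That is not yet a cut. For instance, the cubic $x_1x_2x_3$ has a nonzero mixed derivative although it is affine along each coordinate axis. The next lemma resolves this difficulty. Because the Hessian is bounded, a large mixed derivative forces a large pure derivative somewhere else, and that place can be found quickly.

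**Lemma 3.3.** Suppose $|v_1|,|v_2|,|v_3|\le1$ and $|\nabla^3f(z)[v_1,v_2,v_3]|\ge\alpha$. Then $O(R)$ function values yield an index $i$, a point $z'$ and a length $\ell\le2^{R-1}$ such that $\psi(t)=f(z'+tv_i)$ satisfies
$$6\,\big|\psi[-2\ell,-\ell,\ell,2\ell]\big|\ge\frac{\alpha-4L}{2R}.$$

*Proof.* Define the commuting operators
$$\partial_{i,\ell}f(x)=\frac{f(x+\ell v_i)-f(x-\ell v_i)}{2\ell},$$
and put $E_\ell=\partial_{1,\ell}\partial_{2,\ell}\partial_{3,\ell}f(z)$.

The number $E_\ell$ is an average of $\nabla^3f[v_1,v_2,v_3]$ over points within distance $3\ell$ of $z$. Hence $|E_\ell|\ge\alpha-3L$ for $\ell=2^{-R}$. On the other hand, $\partial_{2,\ell}\partial_{3,\ell}f$ is an average of $v_2^\top\nabla^2f\,v_3$, so $|E_\ell|\le B/\ell$. Hence $|E_\ell|\le L$ for $\ell=2^R$. Therefore one of the $2R$ values $\ell=2^{-R},\dots,2^{R-1}$ satisfies
$$|E_{2\ell}-E_\ell|\ge(\alpha-4L)/(2R).\tag{7}$$

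For any $z'$ and $\psi(t)=f(z'+tv_i)$ we have
$$(\partial_{i,2\ell}-\partial_{i,\ell})f(z')=3\ell^2\,\psi[-2\ell,-\ell,\ell,2\ell].$$
Indeed, both sides are linear in the same four values of $\psi$, vanish on quadratics, and equal $3\ell^2$ on $t^3$. Now $E_{2\ell}-E_\ell$ is obtained by applying to $f$, at $z$, the operator
$$(\partial_{1,2\ell}-\partial_{1,\ell})\partial_{2,2\ell}\partial_{3,2\ell}+\partial_{1,\ell}(\partial_{2,2\ell}-\partial_{2,\ell})\partial_{3,2\ell}+\partial_{1,\ell}\partial_{2,\ell}(\partial_{3,2\ell}-\partial_{3,\ell}).$$
The coefficients of $\partial_{i,\ell}$ have absolute sum $1/\ell$. So $E_{2\ell}-E_\ell$ is a combination of twelve divided differences of the stated form, with coefficients of absolute sum $3(\frac14+\frac12+1)<6$. Evaluate all twelve at each of the $2R$ scales and take the largest in absolute value. By (7) it satisfies the claim. ∎

**Proposition 3.4.** If one of (2)–(4) fails, then $O(n+R)$ oracle calls produce a point $z^*$ and a vector $v^*\in\mathcal K$ with $|T_{z^*}[v^*,v^*,v^*]|\ge2\Lambda L$.

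*Proof.* A failure of (2), (3) or (4) says that $j!\,|\psi[0,\dots,0,r]|>\bar L$ for the function of Lemma 3.2 with $j=3$, $2$ or $1$, respectively. Also $r\le B/L\le2^R$. That lemma gives a point $z$ with $|\nabla^3f(z)[a,b,c]|\ge\bar L-L$, where each of $a,b,c$ is $s$ or $v$ and so lies in $\mathcal C$.

Compute $T_z$ and choose $v_1,v_2,v_3\in\mathcal K$ maximizing $|T_z[v_1,v_2,v_3]|$. By trilinearity, this maximum equals the maximum over $\mathcal C^3$. Two applications of Lemma 3.1 give $|\nabla^3f(z)[v_1,v_2,v_3]|\ge\bar L-2L$.

Lemma 3.3 now gives a line in some direction $v^*=v_i$ on which
$$6\,\big|\psi[-2\ell,-\ell,\ell,2\ell]\big|\ge(\bar L-6L)/(2R)\ge4\Lambda L .$$
Lemma 3.2 finds a point $z^*$ on that line with $|\nabla^3f(z^*)[v^*,v^*,v^*]|\ge4\Lambda L-L$. Lemma 3.1 and $\Lambda\ge1$ complete the proof. ∎

Each constraint defining $\mathcal K$ is linear in a tensor power of $v$. This limits the number of such cuts.

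**Proposition 3.5.** Step 3 of Algorithm 1 adds at most $2qNR$ points to $Z$.

*Proof.* We work in the $N$-dimensional space of symmetric tensors of order $3q$, with the Frobenius inner product. Put $\hat v=v^{\otimes3q}$. Let $z_k$ be the $k$th point added and $\mathcal K_k$ the region after its addition. Let $a_k$ be the symmetrization of $(T_{z_k}/2L)^{\otimes q}$, so that
$$\langle a_k,\hat v\rangle=(T_{z_k}[v,v,v]/2L)^q.$$
Each of the $n$ slices of $T_z$ has operator norm at most $B$. Thus $T_z$ has Frobenius norm at most $nB$, and $a_k$ has Frobenius norm at most $2^{qR}$.

Define $V_0=I$ and $V_k=(1-\frac1N)V_{k-1}+\frac1Na_ka_k^\top$. By induction, $V_k\preceq4^{qR}I$, and $\hat v^\top V_k\hat v\le1$ for all $v\in\mathcal K_k$.

Proposition 3.4 gives $v\in\mathcal K_{k-1}$ with $\langle a_k,\hat v\rangle^2\ge\Lambda^{2q}=9N$. The Cauchy–Schwarz inequality then yields $a_k^\top V_{k-1}^{-1}a_k\ge9N$. Therefore
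$$\frac{\det V_k}{\det V_{k-1}}=\Big(1-\frac1N\Big)^{N-1}\Big(1-\frac1N+\frac{a_k^\top V_{k-1}^{-1}a_k}N\Big)\ge\frac9e>3 .$$
It follows that $3^k\le\det V_k\le4^{qRN}$, and so $k\le2qNR$. ∎

*Proof of Theorem 2.3.* By (2), each move in Step 4 lowers $f$ by at least $\frac56\bar Lr^3$. The number of moves is at most
$$\frac{6\Delta}{5\bar Lr^3}\le\frac{7\bar L^{1/2}\Delta}{\varepsilon^{3/2}}+\frac{33\bar L^2\Delta}{\gamma^3},$$
and each costs one call. By Propositions 3.4 and 3.5, the failed iterations cost $O(qNR(n+R))$ calls in total. So the algorithm reaches Step 5 within the stated number of calls. For $q=1$ we have $N\le n^3$ and $\bar L\le42n^{3/2}RL$.

At Step 5 write $g=\nabla f(x)$ and $H=\nabla^2f(x)$. We have $m(rv)>-\bar Lr^3$ for all $v\in\mathcal C$. Adding this inequality for $v$ and $-v$ gives
$$v^\top Hv\ge-2\bar Lr\qquad(v\in\mathcal C).\tag{8}$$
Together with (4), this gives $v^\top\nabla^2f(y)v\ge-3\bar Lr\ge-\gamma$ for $v\in\mathcal K$.

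Since $s$ minimizes the model over the convex set $\mathcal C$, we have $(g+rHs)^\top(v-s)\ge0$ for $v\in\mathcal C$. Using the symmetry of $\mathcal C$ and then (8),
$$|(g+rHs)^\top v|\le-(g+rHs)^\top s=-\frac{m(rs)}r-\frac r2s^\top Hs\le2\bar Lr^2 .$$
Together with (3), this gives $|\nabla f(y)^\top v|\le\frac52\bar Lr^2\le\varepsilon$ for $v\in\mathcal K$.

By Lemma 3.1, both conclusions hold on every admissible unit ball. Finally, (2) and $m(rs)\le0$ give $f(y)\le f(x_0)+\bar Lr^3/6\le f(x_0)+\varepsilon^{3/2}L^{-1/2}$. ∎

We now analyze Algorithm 2 under Assumptions 2 and 3. Call $z\in\mathcal S$ *flat* if $\|\nabla f(z)\|_*\le\varepsilon_0$. A flat point is *good* if its Hessian is positive definite, and *bad* otherwise. At a bad point, $P^{-1}\nabla^2f$ has an eigenvalue at most $-\xi$.

The potential compares $S$ with a matrix that favors the direction of escape from the current point $x$. If the smallest eigenvalue of $P^{-1}\nabla^2f(x)$ is at most $-3\xi/4$, let $u$ be a corresponding eigenvector with $\|u\|=1$. Otherwise let $u=0$. Define
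$$Q_x=uu^\top+\frac\xi{4nM}P^{-1},\qquad \Psi_x(S)=\log\frac{\operatorname{tr}(Q_xS)}n-\frac1n\log\det(Q_xS).$$
The condition number of $Q_x$ is at most $5\kappa^2nM/\xi$, and $e^{-J}I\preceq S\preceq2I$ throughout. The arithmetic-geometric mean inequality and (6) give $0\le\Psi_x(S)\le2J$.

**Proposition 3.6.** Fix the state $(x,S)$. Let $S^+$ be the matrix that Steps 4 and 5 would compute from the sample $z$, and let $d=b\,\mathbf 1\{b\ge1\}$. Then
$$\mathbb E[\Psi_x(S^+)]-\Psi_x(S)\le\eta\Big[-\frac1{40nJ}+\frac{6M}\xi\Pr(z\text{ is good})+\Big(\frac{6M}\xi+J\Big)\mathbb E\,d\Big].$$

*Proof.* See Appendix B.

*Proof of Theorem 2.4.* Let $K$ be the number of samples. A good point has $\nabla^2f\succeq\xi P$ and passes the test in Step 3, so at most one sample is good. The values $d$ sum to at most $\Delta/\tau$, and $x$ moves at most $\Delta/\tau$ times. While $x$ is fixed, the increments of $\Psi_x$ telescope to at least $-2J$.

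Sum Proposition 3.6 over the first $\min\{K,k\}$ iterations, take expectations, and let $k\to\infty$. This gives
$$\frac{\mathbb EK}{40nJ}\le\frac{2J}\eta\Big(1+\frac\Delta\tau\Big)+\frac{6M}\xi+\Big(\frac{6M}\xi+J\Big)\frac\Delta\tau .$$
Since $\tau\le\Delta$, this is the claimed bound.

Suppose $z$ passes the test. From $\nabla^2f(z)\preceq MP$ we get
$$\|\nabla f(z)\|_*\le\varepsilon_0\sqrt{M/\xi}\le\min\{\delta,\ \xi^2/(8L)\}.$$
Assumption 3 then gives $\nabla^2f(z)\succeq\xi P$. Hence $\nabla^2f\succeq\frac\xi2P$ on the ball of radius $\xi/(2L)$ about $z$.

For the Newton iterates $z_j$ put $\nu_j=2L\|\nabla f(z_j)\|_*/\xi^2$, so that $\nu_0\le\frac14$. While $z_j$ is in the ball, its step has length at most $(\xi/L)\nu_j$, and $\nu_{j+1}\le\nu_j^2$. These lengths sum to at most $\xi/(3L)$. The iterates therefore stay in the ball and converge at the stated rate to a critical point with positive definite Hessian. ∎

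## 4. Conclusion

Saddle points can be evaded without knowing the coordinates in which the objective is well behaved. One run of Algorithm 1 attains the accuracy exponents of cubic regularization in all admissible norms, with an overhead polynomial in $n$ and $\log\kappa$. Some overhead of this kind is unavoidable. When critical points are nondegenerate, a local minimum can also be found with polynomial arithmetic cost.

Two questions remain open. We have not determined whether polynomial arithmetic cost is possible without nondegeneracy. Nor have we closed the polynomial gap between the overhead in Theorem 2.3 and the lower bound $n\log\kappa$.

## Appendix A. Proof of Lemma 3.2

Let $t$ be the midpoint of $[t_0,t_j]$. One oracle call gives the derivatives of $\psi$ at $t$ of orders less than $j$. The recurrence for divided differences gives
$$\psi[t_0,\dots,t_j]=\frac{t-t_0}{t_j-t_0}\,\psi[t_0,\dots,t_{j-1},t]+\frac{t_j-t}{t_j-t_0}\,\psi[t,t_1,\dots,t_j].$$
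This is a convex combination. We can therefore replace one of the two extreme knots by $t$ without lowering the absolute value.

Reorder the knots and repeat with the same $t$, as long as there are knots strictly on both sides of $t$. This ends after at most $j$ replacements, with all knots in one half of the original interval. The knots never all coincide, so only derivatives of orders less than $j$ are used.

After $2R+1$ such halvings the knots lie in an interval of length at most $2^{-R}$. By the mean value theorem for divided differences, $|\psi^{(j)}|\ge\alpha$ somewhere in that interval. The function $\psi^{(j)}$ is $B$-Lipschitz and $2^{-R}B\le L$, so any of the knots satisfies the claim. ∎

## Appendix B. Proof of Proposition 3.6

Write $Q=Q_x$ and $y=S^{-1/2}\zeta$, where $\zeta$ is a standard Gaussian vector. Put
$$\chi=\frac{\zeta^\top S^{1/2}QS^{1/2}\zeta}{\operatorname{tr}(QS)} .$$
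This is a convex combination of squares of independent standard Gaussians. Hence $\mathbb E[\chi|\zeta|^2]=n+2\le3n$, and $\mathbb Ee^{\chi/4}\le\sqrt2$ by convexity. The Sherman–Morrison formula gives
$$\begin{aligned}\Psi_x(\tilde S)-\Psi_x(S)&=\log\Big(1-\frac{\eta w\chi}{1+\eta w|\zeta|^2}\Big)+\frac1n\log(1+\eta w|\zeta|^2)\\&\le\eta w\Big(\frac{|\zeta|^2}n-\chi\Big)+\eta^2\chi|\zeta|^2 .\end{aligned}$$
Normalizing $\tilde S$ does not change $\Psi_x$. Adding $e^{-J}I$ raises the determinant and multiplies the trace term by at most $1+ne^{-J}\operatorname{cond}(Q)$. By (6) and the choice of $\eta$,
$$\frac{\mathbb E\Psi_x(S^+)-\Psi_x(S)}\eta\le\mathbb E\Big[w\Big(\frac{|\zeta|^2}n-1\Big)\Big]+\mathbb E[w(1-\chi)]+\frac1{40nJ}+\frac1{80nJ}.\tag{9}$$

**The first expectation.** Let $\omega(t)=\mathbb E[w\mid t]$. Differentiating the Gaussian density gives $t\omega'(t)=\mathbb E[w(|\zeta|^2-n)\mid t]$. So the first expectation in (9) equals $(\omega(e^J)-\omega(e^{-J}))/(2nJ)$.

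As a function of $z$, the weight $w$ equals $\frac14$ at $x$, vanishes outside $\mathcal S$, and is $(\kappa G/\tau)$-Lipschitz in the Euclidean norm. Since $e^{-J}I\preceq S\preceq2I$,
$$\omega(e^{-J})\ge\frac14-\frac{\kappa G\sqrt n}\tau e^{-J/2},\qquad \omega(e^J)\le\Pr\big(|\zeta_1|\le\sqrt2De^{-J}\big)\le2De^{-J}.$$
By (6), the first expectation in (9) is at most $-1/(10nJ)$.

**The second expectation.** Condition on $t$. Let $\rho=\xi/(4L)$, and call $z$ *far* if $\|z-x\|>\rho$. Let $\mathcal B$ be the set of $z$ that are good, or are both bad and far, or have $b\ge1$.

The function $\Phi(z)=\phi((f(x)-f(z))/\tau)$ has compact support and a Lipschitz gradient. With $g=\nabla f(z)$ and $H=\nabla^2f(z)$, we claim that almost everywhere
$$\tau\operatorname{tr}(Q\nabla^2\Phi)=\frac{\phi''(b)}\tau\,g^\top Qg-\phi'(b)\operatorname{tr}(QH)\ \ge\ \frac\xi4w-\frac{3M}2\mathbf 1_{\mathcal B}.\tag{10}$$
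This is clear if $b\le-1$. Otherwise $z\in\mathcal S$, so $\operatorname{tr}(QH)\le M+\xi/4\le5M/4$. This bound proves (10) on $\mathcal B$. Off $\mathcal B$ we have $|b|<1$, where $\phi''=\frac12$ and $w\le\phi'\le1$. It then suffices to show
$$\frac{g^\top Qg}{2\tau}-\operatorname{tr}(QH)\ge\frac\xi4 .$$
There are two cases.

- If $z$ is not flat, then $g^\top Qg/(2\tau)\ge\xi\varepsilon_0^2/(8nM\tau)\ge3M/2$, and the inequality follows from $\xi\le M$.
- If $z$ is bad and not far, the Lipschitz bound shows that $P^{-1}\nabla^2f(x)$ has an eigenvalue at most $-3\xi/4$. So $u\ne0$ and $u^\top Hu\le-\xi/2$, which gives $\operatorname{tr}(QH)\le-\xi/4$.

This proves (10). Gaussian integration by parts gives
$$\mathbb E[\Phi(\chi-1)]=\frac{t^2}{\operatorname{tr}(QS)}\,\mathbb E\operatorname{tr}(Q\nabla^2\Phi).$$
If this is negative, then (10) yields $\mathbb E[w(1-\chi)]\le\mathbb Ew\le\frac{6M}\xi\Pr(\mathcal B)$. If it is nonnegative, we use $0\le\Phi-w\le d\le\Delta/\tau$ and $a_+\le(4/e)e^{a/4}$ to get
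$$\mathbb E[w(1-\chi)]\le\mathbb E[(\Phi-w)(\chi-1)]\le J\,\mathbb Ed+\frac\Delta\tau\mathbb E(\chi-J)_+\le J\,\mathbb Ed+\frac{3\Delta}\tau e^{-J/4}.$$
In both cases, by (6) and $\Pr(b\ge1)\le\mathbb Ed$,
$$\mathbb E[w(1-\chi)]\le\frac{6M}\xi\big(\Pr(\text{good})+\Pr(\text{bad and far})\big)+\Big(\frac{6M}\xi+J\Big)\mathbb Ed+\frac1{80nJ}.\tag{11}$$

**Distant saddles are rarely sampled.** Suppose two flat points are at distance $\ell\le\rho$. Assumption 3 and the Lipschitz bound give $2\varepsilon_0\ge\xi\ell-L\ell^2/2\ge\xi\ell/2$. So flat points occupy length at most $4\varepsilon_0/\xi$ in any segment of length $\rho$.

Condition on $t$ and on the direction of $\zeta$. Then $z$ lies on a fixed ray, and $\|z-x\|$ is a fixed multiple of $|\zeta|$. Its density $\mu$ is unimodal, and Stirling's bound gives
$$\ell\mu(\ell)\le\frac{2(n/2)^{n/2}e^{-n/2}}{\Gamma(n/2)}\le\sqrt{n/\pi}.$$
The total variation of $\mu$ on $[\rho,\infty)$ is therefore at most $2\sqrt{n/\pi}/\rho$. On each interval $[j\rho,(j+1)\rho]$, the maximum of $\mu$ is at most its mean plus its variation. Summing over $j\ge1$,
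$$\Pr(\text{bad and far})\le\frac{4\varepsilon_0}{\xi\rho}\Big(1+2\sqrt{n/\pi}\Big)\le\frac{48\sqrt n\,L\varepsilon_0}{\xi^2}\le\frac\xi{6M}\cdot\frac1{40nJ}.$$
Average (11) over $t$ and substitute into (9). The terms of order $1/(nJ)$ have coefficients summing to $-\frac1{10}+\frac1{40}+\frac1{80}+\frac1{80}+\frac1{40}=-\frac1{40}$. ∎

## Appendix C. Proof of Theorem 2.5

Let $W=\lfloor\kappa^{1/5}\rfloor$, so that $W\ge(25n)^2$. Fix a smooth nondecreasing function $\sigma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. An instance consists of integers $W_i\in[1,W]$ and $\theta_i\in[1,4W^2]$ for $i=2,\dots,n$. There are $(4W^3)^{n-1}$ instances. With $\theta_1=0$ and $c=5\sqrt nW^2$, define
$$\tilde f(y)=-2\sin y_1+4\,\sigma\Big(\sum_{i\ge2}\sigma(|y_i|-W_i)\Big),\qquad A=c\,(I-\theta e_1^\top).$$
Both $I-\theta e_1^\top$ and its inverse $I+\theta e_1^\top$ have norm at most $c$. So the singular values of $A$ lie in $[1,c^2]\subset[1,\kappa]$. Also $\tilde f(0)=0$ and $\inf\tilde f=-2$.

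Let $U(y)$ be the inner sum. Its terms are nonnegative with bounded second derivatives, so $|\nabla U|^2\le CU$ for an absolute constant $C$. Its higher derivatives are diagonal tensors with bounded entries. The derivatives of the outer $\sigma$ vanish when $U\ge1$. By the chain rule, the derivatives of $\tilde f$ of orders two to four are bounded by an absolute constant.

Fix a deterministic algorithm that makes at most $K$ calls. For a query $x$ put $y=Ax$, so that $y_1=cx_1$ and $y_i=cx_i-\theta_iy_1$. Say that the query *hits* $i$ if $W_i<|y_i|<W_i+1$. The answer to the query is determined by two pieces of information:

- one bit, telling whether some $|y_i|\ge W_i+1$;
- the pairs $(\theta_i,W_i)$ of the indices that it hits.

Indeed, if the bit is set, the second term of $\tilde f$ equals $4$ and all its derivatives vanish. Otherwise the indices that are not hit contribute nothing to the value or to any derivative.

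We count the instances on which the algorithm succeeds. Fix the $K$ bits and, for each $i$, the time of its first hit or the fact that there is none. This can be done in at most $2^K(K+1)^{n-1}$ ways. Now follow the run.

- At the first hit of $i$, the query is already determined, and $\theta_i$ determines $W_i$. This leaves at most $4W^2$ choices for the pair.
- If $i$ is never hit, consider the output, which is determined by the run. Success requires $|y_1|>1$, because $2\cos1>1$. It also requires $|y_i|<W+1$, because $f\le1$. So $\theta_i$ is within $W+1$ of $cx_i/y_1$ and has at most $4W$ possible values. Again there are at most $4W^2$ choices for the pair.

The fraction of instances solved is therefore at most $2^K((K+1)/W)^{n-1}$.

Suppose $K\le\frac{n-1}8\log_2W$. Then $K+1\le n\log_2W\le\frac1{25}\sqrt W\log_2W$, and the fraction is at most
$$\Big(\frac{\log_2W}{25\,W^{3/8}}\Big)^{n-1}<\frac12 .$$
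Averaging over the random seed extends this bound to randomized algorithms. ∎

## References

1. Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, 1994.
2. S. Paternain, A. Mokhtari and A. Ribeiro, A Newton-based method for nonconvex optimization with fast evasion of saddle points, *SIAM J. Optim.* 29 (2019); arXiv:1707.08028.
3. Yu. Nesterov and B. T. Polyak, Cubic regularization of Newton method and its global performance, *Math. Program.* 108 (2006).
4. R. Ge, F. Huang, C. Jin and Y. Yuan, Escaping from saddle points: online stochastic gradient for tensor decomposition, COLT, 2015.
5. C. Jin, R. Ge, P. Netrapalli, S. M. Kakade and M. I. Jordan, How to escape saddle points efficiently, ICML, 2017.
6. Regularized saddle-free Newton: a globally convergent and efficient non-convex Newton method, arXiv:2612.15946.
7. Y. Dauphin, R. Pascanu, C. Gulcehre, K. Cho, S. Ganguli and Y. Bengio, Identifying and attacking the saddle point problem in high-dimensional non-convex optimization, NIPS, 2014.
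8. Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, Lower bounds for finding stationary points I, *Math. Program.* 184 (2020).
9. S. Fang, N. Marumo and A. Takeda, Parameter-free cubic-regularized Newton method: sharp complexity and generalized smoothness, arXiv:2607.10741.
10. C. He and S. Zhang, Proximal point Newton methods for nonconvex optimization, arXiv:2610.36256.
11. S. Gratton and Ph. L. Toint, Adaptive regularization minimization algorithms with nonsmooth norms, *IMA J. Numer. Anal.* 43 (2023).
12. Y.-S. Niu, A. Sheshmani and S.-T. Yau, Yau's affine normal descent: algorithmic framework and convergence analysis, arXiv:2603.28448.
13. F. Kunstner, V. S. Portella, M. Schmidt and N. Harvey, Searching for optimal per-coordinate step-sizes with multidimensional backtracking, arXiv:2306.02527.
14. Y.-C. Chu, W. Gao, Y. Ye and M. Udell, Provable and practical online learning rate adaptation with hypergradient descent, arXiv:2502.11229.
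15. S. U. Stich, C. L. Müller and B. Gärtner, Variable metric random pursuit, arXiv:1210.5114.
16. T. Glasmachers and O. Krause, Convergence analysis of the Hessian estimation evolution strategy, arXiv:2009.02732.
17. S. G. Krantz, Lipschitz spaces, smoothness of functions, and approximation theory, *Expo. Math.* 1 (1983).
18. R. A. DeVore and G. G. Lorentz, *Constructive Approximation*, Springer, 1993.
19. H. P. Wynn, The sequential generation of D-optimum experimental designs, *Ann. Math. Statist.* 41 (1970).
20. D. Russo and B. Van Roy, Eluder dimension and the sample complexity of optimistic exploration, NIPS, 2013.
21. A. Barvinok, Approximating a norm by a polynomial, in *Geometric Aspects of Functional Analysis*, Springer, 2003.
22. N. Hansen and A. Ostermeier, Completely derandomized self-adaptation in evolution strategies, *Evol. Comput.* 9 (2001).
23. D. Golovin, J. Karro, G. Kochanski, C. Lee, X. Song and Q. Zhang, Gradientless descent: high-dimensional zeroth-order optimization, ICLR, 2020.
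24. M. Herbster and M. K. Warmuth, Tracking the best expert, *Mach. Learn.* 32 (1998).
25. R. H. Byrd and J. Nocedal, A tool for the analysis of quasi-Newton methods with application to unconstrained minimization, *SIAM J. Numer. Anal.* 26 (1989).
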